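# Estimating the mean squared error of nonregular estimators: A focused information criterion and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing model-free versions of the focused information criterion (FIC) estimate the mean squared error (MSE) only of asymptotically linear estimators. This leaves out the nonregular behavior caused by selection, shrinkage and averaging. We remove the restriction for i.i.d. data. We assume an asymptotically linear benchmark with a bias expansion to order $1/n$, and one known distribution with finite $\chi^2$-divergence from the true one. Our criterion then has bias $o(1/n)$, at the full sample size $n$, for every candidate with bounded mean and variance $O(1/n)$. If candidate and benchmark are root-$n$ consistent in $L^4$, its standard deviation exceeds $1/n$ by at most an arbitrarily slowly growing factor. For Euclidean data and polynomially bounded estimators, bias $o(1/n)$ is attainable without the known distribution, unless the truth is purely singular continuous. We prove that this exception cannot be removed. When the focus parameter is a probability, we also give minimax bounds on the variability of MSE estimators. With no distributional assumptions and a small fixed tolerance on the scaled bias, order $\sqrt n$ held-out observations are necessary and sufficient for standard deviation $O(1/n)$. Exactly unbiased methods need order $n$.

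**KEYWORDS**

bias estimation, cross-validation, focused information criterion, minimax lower bounds, MSE estimation, post-selection estimators

## 1 | INTRODUCTION

For normal means, Stein (1981) showed how to estimate the MSE of a weakly differentiable estimator without bias. Breiman (1992) and Ye (1998) replaced the derivative by random perturbations of the data, and Efron (2004) placed these methods in a general theory of covariance penalties. Tian Harris (2016), Oliveira et al. (2021) and Chattopadhyay et al. (2026) develop randomized versions that apply to discontinuous estimators. These results rely on a parametric model for the noise. Without a model, the usual tool is cross-validation, adapted to a parameter of interest by Brookhart and van der Laan (2006). It estimates the MSE at a reduced sample size, and carrying the answer over to the actual size requires further assumptions.

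The FIC of Claeskens and Hjort (2003) ranks candidate estimators of a focus parameter by estimated MSE. Jullum and Hjort (2017) made it model-free by comparing each candidate with a consistent benchmark; see Claeskens and Hjort (2026) for a review. Dæhlen et al. (2024) observed that such a criterion must have bias $o(1/n)$ if variances are to count, and found the term needed for this. Their theory, like the related one of Rothenhäusler (2020), assumes that the candidate is asymptotically linear.

The estimators that the FIC itself produces are not covered uniformly by that assumption. Let $Y_i\sim N(\mu,1)$, and use the FIC to choose between $0$ and $\bar Y$. The result is $\bar Y\,1\{n\bar Y^2>2\}$. At $\mu=0$ its MSE is about $0.57/n$, while the winning FIC score averages about $0.23/n$. Tibshirani and Rosset (2019) study this kind of optimism for normal data.

We ask whether the accuracy sought by Dæhlen et al. (2024) can be reached with neither a parametric model nor an expansion of the candidate. There are three main results.

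- Given a regular benchmark, it is enough to know one distribution with finite $\chi^2$-divergence from the truth. An interval on which the density is bounded away from zero provides one. Every candidate with bounded mean and variance $O(1/n)$ is then covered (Theorem 3).
- For polynomially bounded estimators and data in $\mathbb R^d$, this knowledge is unnecessary if only bias is of concern, provided the distribution is not purely singular continuous. No method works for all singular continuous distributions (Theorem 4).
- Let the focus be a probability, suppose $k$ observations are held out, and suppose the distribution contains a known uniform component of weight $\lambda$. For a small fixed bias tolerance, the least possible $L^2$ norm of an MSE estimator, for the worst root-$n$ consistent candidate, has order $n^{-1}\{1+\sqrt n/(k+\sqrt{n\lambda})\}$. This holds when $k\ge1$ or $n\lambda$ is large enough (Theorem 5).

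We borrow several ideas. Estimating a covariance by perturbing the data goes back to Breiman and Ye. That about $\sqrt n$ artificial observations can be hidden in a sample underlies sample amplification (Axelrod et al., 2022), which Feldman et al. (2026) apply to data-dependent probabilities. Our main lower bounds use the secret sharing scheme of Shamir (1979). Unlike the black-box impossibility results of Luo and Barber (2024), they concern an estimator that is completely known.

Section 2 treats the covariance between a general statistic and a mean. Section 3 derives the criterion, and Section 4 studies what no criterion can do. The longer proofs are in the appendices.

## 2 | PRECISE COVARIANCE ESTIMATION

Let $Y_1,\dots,Y_n$ be i.i.d. from $P$. We write $Pf=\int f\,dP$, $\bar f=n^{-1}\sum_i f(Y_i)$, and $\|\cdot\|_r$ for the $L^r$ norm. Our procedures may use auxiliary randomization.

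Let $T=T(Y_1,\dots,Y_n)$ be any statistic, and let $\nu\in L^2(P)$ have mean zero. We want to estimate $\mathrm{Cov}(T,\bar\nu)$. Informally, this is $1/n$ times the derivative of $\mathrm ET$ as $P$ moves in the direction $\nu\,dP$. We can imitate such a move by discarding observations at a rate depending on $\nu$ and filling the gaps with substitutes. If this is done separately for the positive and negative parts of $\nu$, the effect of the substitutes cancels.

### 2.1 | Replacing observations

Partition $\{1,\dots,n\}$ into blocks $B$ of size at most $\ell$. Each block has a substitute $Z_B$. The substitutes are i.i.d. from a distribution $Q$ and independent of the data. We assume

$$Q\ll P,\qquad q=dQ/dP,\qquad \|q\|_2\le\Lambda. \tag{1}$$

Two cases are of interest.

- *Simulated substitutes.* Here $Q$ is known and $\ell=1$. If $P\ge\lambda Q$, then (1) holds with $\Lambda=\lambda^{-1/2}$.
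- *Held-out substitutes.* These are taken from $k\ge1$ further observations. Then $Q=P$, $\Lambda=1$ and $\ell=\lceil n/k\rceil$.

Let $0\le a\le M$ be a function and let $0\le t\le1/(\ell M)$. Independently in each block, select the index $i$ with probability $t\,a(Y_i)$, and select no index with the remaining probability. Replace the selected observation by $Z_B$. Call the resulting sample $Y^{t,a}$.

**Lemma 1.** *For $u\in L^2(P)$, the function $h_u=q\,Pu-u$ has mean zero and $\|h_u\|_2\le\|q\|_2\|u\|_2$. The density of $Y^{t,a}$ with respect to $P^n$ is*

$$L_{t,a}=\prod_B\{1+tS_B(a)\},\qquad S_B(a)=\sum_{i\in B}h_a(y_i).$$

*Proof.* Write $h_u=(Pu)(q-1)-(u-Pu)$. The mean is zero, and by the Cauchy–Schwarz inequality

$$\|h_u\|_2\le|Pu|(\|q\|_2^2-1)^{1/2}+\mathrm{sd}(u)\le\|q\|_2\|u\|_2.$$

Within a block, the event that nothing is replaced contributes the density $1-t\sum_{i\in B}a(y_i)$. Replacement of index $i$ contributes $t\,(Pa)\,q(y_i)$. Adding these and using independence between blocks gives the formula. ∎

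### 2.2 | A covariance estimator

Fix an integer $D\ge1$ and let $x_j=\sin^2\{j\pi/(2D)\}$ for $j=0,\dots,D$. Let $w_j$ be the derivative at zero of the $j$th Lagrange polynomial for these nodes. Then

$$\sum_{j=1}^Dw_jx_j^r=1\{r=1\}\quad(1\le r\le D),\qquad\sum_{j=1}^D|w_j|\le2D^2. \tag{2}$$

For the inequality, note that $w_j$ has sign $(-1)^{j-1}$. The Chebyshev polynomial $-\cos\{D\arccos(1-2x)\}$ takes the value $(-1)^{j-1}$ at $x_j$ and has derivative $2D^2$ at zero.

Let $v=v^+-v^-$ be a known approximation to $\nu$ with $|v|\le M$. Define

$$\Gamma=\max(\Lambda,\ell/\sqrt n),\qquad t_0=\frac1{M\Gamma\sqrt n},$$

$$\hat C=\frac1{nt_0}\sum_{j=1}^Dw_j\big\{T(Y^{t_0x_j,v^-})-T(Y^{t_0x_j,v^+})\big\}. \tag{3}$$

This uses $2D$ evaluations of $T$. In each of them, the expected number of replaced observations is at most $\sqrt n$. The evaluations may share substitutes.

**Theorem 1.** *Assume (1), and let $T$ have finite variance. Put $\tilde v=v-q\,Pv$ and $\delta_D=5D^2/\sqrt{(D-1)!}$. Then*

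$$\big|\mathrm E\hat C-\mathrm{Cov}(T,\bar\nu)\big|\le\frac{\mathrm{sd}(T)}{\sqrt n}\big\{\delta_D\|\nu\|_2+(1+\delta_D)\|\tilde v-\nu\|_2\big\}, \tag{4}$$

*where $\|\tilde v-\nu\|_2\le\|q\|_2\|v-\nu\|_2$. For every constant $z$,*

$$\|\hat C\|_2\le6D^2M\Gamma\,\|T-z\|_4/\sqrt n. \tag{5}$$

*Proof.* Let $e_r^\pm$ be the $r$th elementary symmetric polynomial in the variables $S_B(v^\pm)$. By Lemma 1,

$$\mathrm ET(Y^{t,v^-})-\mathrm ET(Y^{t,v^+})=\sum_{r\ge1}t^r\,\mathrm{Cov}(T,e_r^--e_r^+). \tag{6}$$

Since $h_{v^-}-h_{v^+}=\tilde v$, the coefficient of $t$ is $\mathrm{Cov}\{T,\sum_i\tilde v(Y_i)\}$.

For a set $\mathcal B$ of $r$ blocks, telescoping and independence give

$$\Big\|\prod_{B\in\mathcal B}S_B(v^-)-\prod_{B\in\mathcal B}S_B(v^+)\Big\|_2\le r\|\tilde v\|_2(\Lambda M)^{r-1}\prod_{B\in\mathcal B}|B|^{1/2}.$$

These differences are orthogonal for distinct sets $\mathcal B$. Also $\sum_{|\mathcal B|=r}\prod_{B\in\mathcal B}|B|\le n^r/r!$ and $t_0\Lambda M\sqrt n\le1$. For $t\le t_0$, the part of (6) with $r>D$ is therefore bounded in absolute value by

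$$\mathrm{sd}(T)\|\tilde v\|_2\,t_0\sqrt n\Big(\sum_{r>D}\frac{r^2}{r!}\Big)^{1/2}\le\mathrm{sd}(T)\|\tilde v\|_2\,t_0\sqrt n\Big(\frac{2e}{(D-1)!}\Big)^{1/2}.$$

By (2), it follows that $\mathrm E\hat C$ is within $\delta_D\,\mathrm{sd}(T)\|\tilde v\|_2/\sqrt n$ of $\mathrm{Cov}\{T,n^{-1}\sum_i\tilde v(Y_i)\}$. Replacing $\tilde v$ by $\nu$ changes this covariance by at most $\mathrm{sd}(T)\|\tilde v-\nu\|_2/\sqrt n$, which proves (4). The bound on $\tilde v-\nu=-h_{v-\nu}$ is in Lemma 1.

For (5), note that $\hat C$ is unchanged when $z$ is subtracted from $T$. For $t\le t_0$ and $a=v^\pm$ we have $\|L_{t,a}\|_2^2\le\exp(nt_0^2\Lambda^2M^2)\le e$. Hence

$$\mathrm E\{T(Y^{t,a})-z\}^2\le e^{1/2}\|T-z\|_4^2.$$

Now apply the triangle inequality, (2) and $4e^{1/4}<6$. ∎

## 3 | ESTIMATING MSE

### 3.1 | An identity and a criterion

Let $\mu=\mu(P)$ be the focus parameter and $\hat\mu_1$ the candidate. As in Dæhlen et al. (2024), we use a benchmark

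$$\hat\mu_0=\mu+\bar\nu+\Delta_n,\qquad P\nu=0,\quad\sigma^2=P\nu^2<\infty.$$

Put $\hat b=\hat\mu_1-\hat\mu_0$ and $\beta=\mathrm E\Delta_n$. The bias of the candidate is $\mathrm E\hat b+\beta$, so expanding squares gives

$$\mathrm{MSE}(\hat\mu_1)=\mathrm E\hat b^2+2\beta\,\mathrm E\hat b+2\,\mathrm{Cov}(\hat\mu_1,\hat\mu_0)-\mathrm{Var}\,\hat\mu_0+\beta^2. \tag{7}$$

The covariance is the only term whose estimation has required an expansion of $\hat\mu_1$.

Split the indices into halves $I_1,I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\hat\nu_1$ be an estimate of $\nu$ computed from $I_2$, with $|\hat\nu_1|\le M$. Hold the observations in $I_2$ fixed, and regard $\hat\mu_1$ as a function of those in $I_1$. Let $\hat C_1$ be the estimator (3) for this function, with sample size $n_1$ and $v=\hat\nu_1$. Define $\hat C_2$ symmetrically. The candidate is always evaluated on $n$ points.

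Given estimators $\hat c$ of $n\beta$ and $\hat\sigma^2$ of $\sigma^2$, set

$$\mathrm{FIC}^*=\hat b^2+\frac{2\hat b\hat c}n+2\hat C^*-\frac{\hat\sigma^2}n,\qquad\hat C^*=\frac{n_1\hat C_1+n_2\hat C_2}n. \tag{8}$$

This is the untruncated criterion of Dæhlen et al. (2024), with $\hat C^*$ in place of their covariance estimate based on two influence functions. The term $2\hat b\hat c/n$ is theirs.

### 3.2 | The accuracy of the criterion

The error is governed by three quantities, none of which involves the candidate. With $\rho^2=\max_{j=1,2}\mathrm E\int(\hat\nu_j-\nu)^2dP$, they are

$$\begin{aligned}
\eta_1&=\delta_D\sigma+(1+\delta_D)\|q\|_2\rho+\sqrt n\,\mathrm{sd}(\Delta_n)+\mathrm{sd}(\hat c)/\sqrt n,\\
\eta_2&=|\mathrm E\hat c-n\beta|,\\
\eta_3&=|\mathrm E\hat\sigma^2-n\mathrm{Var}\,\hat\mu_0|+2\,\mathrm{sd}(\hat\mu_0)\,\mathrm{sd}(\hat c)+2|\beta|\eta_2+n\beta^2.
\end{aligned}$$

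**Theorem 2.** *Assume (1) and that $\eta_1,\eta_2,\eta_3$ are finite. For every $\hat\mu_1$ with finite variance,*

$$\big|\mathrm E\,\mathrm{FIC}^*-\mathrm{MSE}(\hat\mu_1)\big|\le\frac{4\eta_1\,\mathrm{sd}(\hat\mu_1)}{\sqrt n}+\frac{2\eta_2|\mathrm E\hat\mu_1-\mu|+\eta_3}n.$$

*Moreover, $\|\hat C^*\|_2\le12D^2M\Gamma\|\hat\mu_1-z\|_4/\sqrt n$ for every constant $z$.*

*Proof.* Let $\bar\nu_j$ be the mean of $\nu$ over $I_j$, and let $\mathcal F_j$ be generated by the other half. Since $\mathrm E(\bar\nu_j\mid\mathcal F_j)=0$,

$$\mathrm{Cov}(\hat\mu_1,\bar\nu)=\sum_{j=1}^2\frac{n_j}n\,\mathrm E\,\mathrm{Cov}(\hat\mu_1,\bar\nu_j\mid\mathcal F_j).$$

Apply (4) conditionally on $\mathcal F_j$, and then the Cauchy–Schwarz inequality. This gives

$$|\mathrm E\hat C^*-\mathrm{Cov}(\hat\mu_1,\bar\nu)|\le\frac{2\,\mathrm{sd}(\hat\mu_1)}{\sqrt n}\{\delta_D\sigma+(1+\delta_D)\|q\|_2\rho\}.$$

By (7), the bias of $\mathrm{FIC}^*$ equals

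$$\begin{aligned}
&2\{\mathrm E\hat C^*-\mathrm{Cov}(\hat\mu_1,\bar\nu)\}-2\,\mathrm{Cov}(\hat\mu_1,\Delta_n)+\frac2n\mathrm{Cov}(\hat b,\hat c)\\
&\qquad+\frac2n\mathrm E\hat b\,(\mathrm E\hat c-n\beta)-\Big(\frac{\mathrm E\hat\sigma^2}n-\mathrm{Var}\,\hat\mu_0\Big)-\beta^2.
\end{aligned}$$

Bounding the two remaining covariances by products of standard deviations proves the first claim. The second follows from (5), applied conditionally, from Jensen's inequality, and from $\max(\Lambda\sqrt{n_j},\ell)\le\Gamma\sqrt n$. ∎

We next show that everything needed can be computed from the benchmark itself. The assumption is an $L^2$ version of the one Dæhlen et al. (2024) place on their benchmark.

**(B)** The benchmark is a symmetric statistic, defined for all large sample sizes, with $n\mathrm E\Delta_n^2\to0$ and $n\mathrm E\Delta_n\to c_0$ for some finite $c_0$.

Let $\hat\mu_0^{(j)}$ be the benchmark computed from $I_j$. Following the half-sample idea of Quenouille (1949), take

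$$\hat c=n_1\hat\mu_0^{(1)}+n_2\hat\mu_0^{(2)}-n\hat\mu_0,\qquad\hat\sigma^2=\frac{n_1n_2}n\big(\hat\mu_0^{(1)}-\hat\mu_0^{(2)}\big)^2. \tag{9}$$

To obtain $\hat\nu_j$, form as many disjoint groups of size $m=\lfloor\sqrt n\rfloor$ as possible from the other half. For each group $X_1,\dots,X_m$, compute

$$G(y)=m\{\hat\mu_0(y,X_2,\dots,X_m)-\hat\mu_0(X_1,\dots,X_m)\}. \tag{10}$$

Average over the groups and truncate the result to $[-M,M]$.

**Theorem 3.** *Assume (B) and $q\in L^2(P)$, and use (9) and (10). Let $D,M\to\infty$, and let $\Lambda\ge\|q\|_2$ for all large $n$. Then*

$$\mathrm E\,\mathrm{FIC}^*=\mathrm{MSE}(\hat\mu_1)+o(1/n)$$

*for every sequence of candidates with $\mathrm E\hat\mu_1=O(1)$ and $\mathrm{Var}\,\hat\mu_1=O(1/n)$. If also $\|\hat\mu_0-\mu\|_4$ and $\|\hat\mu_1-\mu\|_4$ are $O(n^{-1/2})$, then $\|\mathrm{FIC}^*\|_2=O(D^2M\Gamma/n)$.*

With simulated substitutes, $\Gamma=\Lambda$. We may let $\Lambda\to\infty$, so $\|q\|_2$ need not be known. The factor $D^2M\Lambda$ can diverge as slowly as we please.

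*Proof.* We show that $\eta_1,\eta_2,\eta_3\to0$. The linear terms cancel in $\hat c$, leaving $n_1\Delta_{n_1}+n_2\Delta_{n_2}-n\Delta_n$, with each remainder computed from its own sample. Hence $\mathrm E\hat c\to c_0$ and $\mathrm{sd}(\hat c)=o(\sqrt n)$. By (B), both $\mathrm E\hat\sigma^2$ and $n\mathrm{Var}\,\hat\mu_0$ tend to $\sigma^2$. It remains to prove $\rho\to0$.

We have

$$\mathrm EG(y)-\nu(y)=m\{\mathrm E(\Delta_m\mid X_1=y)-\mathrm E\Delta_m\}.$$

The centered projections of $\Delta_m$ on the $m$ observations are orthogonal and have equal norms. The squared $L^2(P)$ norm of the right-hand side is thus at most $m\mathrm{Var}\,\Delta_m\to0$. Furthermore,

$$\int\mathrm{Var}\,G(y)\,dP(y)\le2\sigma^2+8m^2\mathrm E\Delta_m^2=o(m),$$

and the number of groups is of order $m$. The average therefore converges to $\nu$ in mean square. Truncation adds at most $\|(|\nu|-M)^+\|_2\to0$ to the error. Theorem 2 now gives the first claim.

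Under the fourth-moment conditions, $\|\hat b\|_4=O(n^{-1/2})$, $\|\hat c\|_4=O(\sqrt n)$ and $\|\hat\sigma^2\|_2=O(1)$. Together with the bound on $\hat C^*$, this gives the second claim. ∎

For smooth focus parameters, the conclusion extends to candidates that converge slowly.

**Corollary 1.** *Assume (1) with $\Lambda$ fixed. Let $\mu=\psi(Pg)$ and $\hat\mu_0=\psi(\bar g)$, where $g$ is a bounded vector function and $\psi$ is three times continuously differentiable on the whole space. Use (9) and $D=\lceil\log n\rceil$. Take $\hat\nu_j=\nabla\psi(a_j)^T(g-a_j)$, where $a_j$ is the mean of $g$ over the other half. Then, uniformly over candidates with finite variance,*

$$\mathrm E\,\mathrm{FIC}^*-\mathrm{MSE}(\hat\mu_1)=O\Big(\frac{\mathrm{sd}(\hat\mu_1)}n+\frac{1+|\mathrm E\hat\mu_1-\mu|}{n^{3/2}}\Big).$$

*Proof.* The functions $\hat\nu_j$ are uniformly bounded and $\rho=O(n^{-1/2})$. Taylor expansion gives $\|\Delta_n\|_2=O(1/n)$ and $n\mathrm E\Delta_n=c_0+O(n^{-1/2})$. Since $\delta_D=o(n^{-1/2})$, all three $\eta_i$ are $O(n^{-1/2})$. ∎

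## 4 | LIMITS TO FOCUSED INFORMATION CRITERIA

### 4.1 | For which distributions can it be done?

A distribution on $\mathbb R^d$ is *purely singular continuous* if it has no atoms and no absolutely continuous component. The next theorem shows that, as far as bias is concerned, such distributions are the only obstacle.

**Theorem 4.**

*(i) For data in $\mathbb R^d$ there is a criterion, computed from $Y_1,\dots,Y_n$ without knowledge of $P$, with the following property. Suppose that $P$ is not purely singular continuous, that (B) holds, and that $|\hat\mu_0|,|\hat\mu_1|\le n^A$ everywhere for some $A$. If $\mathrm E\hat\mu_1=O(1)$ and $\mathrm{Var}\,\hat\mu_1=O(1/n)$, the criterion estimates $\mathrm{MSE}(\hat\mu_1)$ with bias $o(1/n)$.*

*(ii) Let $d=1$, $g(y)=1\{y>0\}$ and $\mu=Pg$. There are estimators $T_n$ with $|T_n-\bar g|\le n^{-1/2}$ for which the following holds. For every sequence of statistics $\hat R_n(Y_1,\dots,Y_n)$, there is a purely singular continuous $P$ such that, for infinitely many $n$, either $\hat R_n$ is not integrable or*

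$$|\mathrm E\hat R_n-\mathrm{MSE}(T_n)|\ge\frac1{8n}.$$

Part (i) is proved in Appendix A. It makes no claim about the variance of the criterion. Part (ii) is proved in Appendix B.3.

### 4.2 | How variable must the criterion be?

Keep $\mu=Pg$ as in Theorem 4(ii). Let $Q$ be uniform on $(-1,1)$ and let $\mathcal P_\lambda=\{P:P\ge\lambda Q\}$, so that $\mathcal P_0$ contains all distributions. Let $\mathcal T$ consist of the estimators $T(Y_1,\dots,Y_n)$ with $\sqrt n\|T-\mu\|_4\le2$ throughout $\mathcal P_\lambda$. It includes every $T$ with $|T-\bar g|\le n^{-1/2}$. Define

$$V_n(k,\lambda,\varepsilon)=\sup_{T\in\mathcal T}\ \inf_{\hat R}\ \sup_{P\in\mathcal P_\lambda}n\|\hat R\|_2.$$

The infimum is over statistics of $n+k$ observations with $n|\mathrm E\hat R-\mathrm{MSE}(T)|\le\varepsilon$ throughout $\mathcal P_\lambda$. It is infinite if there are none. Since $n\,\mathrm{MSE}(T)\le4$, using the standard deviation of $\hat R$ instead changes $V_n$ by at most $4+\varepsilon$.

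**Theorem 5.** *There are absolute constants $c,C,n_0>0$ such that the following hold for $n\ge n_0$, $0\le k\le n$, $0\le\lambda\le1/2$ and $0<\varepsilon\le1/256$.*

*(i) We have*
$$V_n(k,\lambda,\varepsilon)\ge c\Big(1+\frac{\sqrt n}{k+\sqrt{n\lambda}}\Big).$$

*(ii) If $k\ge1$, then $V_n(k,\lambda,\varepsilon)\le C\log^2(1/\varepsilon)(1+\sqrt n/k)$. If $n\lambda\ge C\varepsilon^{-2}$, then $V_n(k,\lambda,\varepsilon)\le C\log^2(1/\varepsilon)\lambda^{-1/2}$.*

*(iii) If $k=0$ and $\varepsilon<(1-\lambda)^{n+1}/8$, then for some $T\in\mathcal T$ no statistic meets the bias constraint.*

*(iv) If $k\ge1$, then $c\sqrt{n/k}\le V_n(k,0,0)\le C\sqrt{n/k}$.*

For fixed $\varepsilon$, the bound in (i) is thus the exact order whenever $k\ge1$ or $n\lambda\ge C\varepsilon^{-2}$. Part (iv) applies to every exactly unbiased method, including unbiased versions of leave-$k$-out cross-validation. When $\lambda=0$, such methods need $k$ of order $n$ to keep $V_n$ bounded. With a small bias, order $\sqrt n$ is enough.

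*Proof.* Parts (i) and (iii) are proved in Appendix B. Let $\hat\sigma^2$ now denote the unbiased sample variance of $g(Y_1),\dots,g(Y_n)$.

For the first bound in (ii), use held-out substitutes and $v=g$ in Theorem 1, so that $\tilde v=\nu$. The statistic $(T-\bar g)^2+2\hat C-\hat\sigma^2/n$ has bias at most $2\delta_D/n$. For the second, use (8) with simulated substitutes, $\hat c=0$, and $\hat\nu_j$ equal to $g$ minus its mean over the other half. Then $\eta_2=\eta_3=0$ and $\eta_1=O\{\delta_D+(n\lambda)^{-1/2}\}$. In both cases, take $D$ of order $\log(1/\varepsilon)$ and use the norm bounds in Theorems 1 and 2 with $M=1$.

For (iv), let $U=\bar g-\bar g'$, where $\bar g'$ is the held-out mean. The statistic

$$\hat R_0=(T-\bar g)^2+2(T-\bar g)U+\hat\sigma^2/n$$

is unbiased and has norm $O\{(nk)^{-1/2}\}$.

For the lower bound, restrict $P$ to distributions on $\{-1,1\}$. Then $K=\sum_{i\le n+k}g(Y_i)$ is complete and sufficient, so every unbiased $\hat R$ satisfies $\|\hat R\|_2\ge\|\mathrm E(\hat R_0\mid K)\|_2$. Evaluate this at $\mu=1/2$. There $u^2=\mathrm{Var}\,U\ge1/(4k)$ and $\mathrm EU^4\le3u^4$.

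Put $\omega=(n+k)/(ku)$. Since $\bar g=(K+kU)/(n+k)$ and $x\sin x\ge x^2-x^4/6$,

$$\mathrm E\big|\mathrm E(Ue^{i\omega\bar g}\mid K)\big|=\mathrm E\big|\mathrm E(Ue^{iU/u}\mid K)\big|\ge\mathrm E\{U\sin(U/u)\}\ge u/2.$$

For one of the estimators $\bar g+n^{-1/2}\cos(\omega\bar g)$ and $\bar g+n^{-1/2}\sin(\omega\bar g)$, we therefore have $n\|\hat R\|_2\ge\sqrt{n/(8k)}-2$. Taking $T=\bar g$ also shows $V_n(k,0,0)\ge1/4$. The two bounds together prove the claim. ∎

### 4.3 | Why not estimate the squared bias?

Earlier versions of the FIC estimate the squared bias and the variance separately. For nonregular candidates, the squared bias is much harder to estimate than the MSE. The next result shows this by a standard deconvolution argument. It is a quantitative instance of the phenomenon described by Doss and Sethuraman (1989).

**Theorem 6.** *Let $Y_i\sim N(\mu,1)$ with $|\mu|\le1$, let $T=\bar Y+n^{-1/2}\cos(\omega\sqrt n\,\bar Y)$, and let $0<\varepsilon<1/8$. Suppose that, for infinitely many $n$, a statistic has $L^2$ norm at most $V/n$ and absolute bias at most $\varepsilon/n$ for all $|\mu|\le1$.*

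*(i) If its target is $\mathrm{MSE}(T)$ and $\omega^2=2\log(1/\varepsilon)$, then $V\ge\sqrt{2\log(1/\varepsilon)}-1$.*

*(ii) If its target is $(\mathrm ET-\mu)^2$ and $\omega^2=\log\{1/(8\varepsilon)\}$, then $V\ge1/(64\varepsilon)$.*

*Proof.* Put $\theta=\sqrt n\mu$ and $X=\sqrt n\,\bar Y$. By sufficiency, we may write $n$ times the statistic as $S(X)$. Multiplied by $n$, the two targets are

$$\tfrac32-2\omega e^{-\omega^2/2}\sin\omega\theta+\tfrac12e^{-2\omega^2}\cos2\omega\theta\qquad\text{and}\qquad\tfrac12e^{-\omega^2}(1+\cos2\omega\theta).$$

Let $\pi$ be the $N(0,A^2)$ distribution and $\varphi$ the standard normal density. Define $m_u(x)=\int_{|\theta|\le\sqrt n}\varphi(x-\theta)e^{-iu\theta}d\pi(\theta)$. By the Cauchy–Schwarz inequality,

$$\Big|\int_{|\theta|\le\sqrt n}e^{-iu\theta}\,\mathrm E_\theta S\,d\pi(\theta)\Big|\le V\Big(\int\frac{|m_u|^2}{m_0}dx\Big)^{1/2}.$$

The last integrand is bounded by the $N(0,1+A^2)$ density. By dominated convergence, the right-hand side tends to $V\exp[-u^2A^2/\{2(1+A^2)\}]$ as $n\to\infty$. Letting $A\to\infty$ shows that the coefficient of $e^{iu\theta}$ in the target has modulus at most $\varepsilon+Ve^{-u^2/2}$. Take $u=\omega$ in (i) and $u=2\omega$ in (ii). ∎

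In this model, Theorem 2 attains $V=O\{\log^{5/2}(1/\varepsilon)\}$ for the MSE when $n$ is large. To see this, take $Q$ uniform on $(-1,1)$, $\hat c=0$, $\hat\sigma^2=1$ and $D\asymp\log(1/\varepsilon)$. Let $\hat\nu_j(y)$ be $y$ minus the mean of the other half, truncated at $M\asymp\sqrt{\log(1/\varepsilon)}$. The cost of accuracy is thus polylogarithmic for the MSE and at least of order $1/\varepsilon$ for the squared bias. Part (i) shows that the cost cannot stay bounded as $\varepsilon\to0$.

## 5 | CONCLUDING REMARKS

The criterion (8) can score a whole procedure, such as selection by the FIC or model averaging with a given tuning parameter, provided the moment conditions above hold. We do not truncate it at zero, since that can introduce a bias of order $1/n$. Averaging it over repeated randomizations leaves its mean unchanged and cannot increase its variance.

Small bias does not make selection from a single data set consistent; see Leeb and Pötscher (2006). It matters most when scores are averaged. Suppose $J$ procedures are scored on $G$ independent data sets, with biases at most $\varepsilon/n$ and standard deviations at most $V/n$. The largest error among the $J$ average scores then has expectation at most $(\varepsilon+V\sqrt{J/G})/n$. Only the bias remains as $G$ grows.

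Two questions are left open. One is the exact dependence of $V_n$ on $\varepsilon$. The other is the least variance attainable in Theorem 4(i), where no distribution $Q$ is known.

## APPENDIX A. DISPENSING WITH A KNOWN DISTRIBUTION

We prove Theorem 4(i). Apply Theorem 3 with one held-out substitute and $D=M=\lceil\log n\rceil$, and average over the auxiliary randomization. This gives a statistic $S_n(Y_1,\dots,Y_{n+1})$ with bias $o(1/n)$, bounded by a power of $n$. It suffices to reproduce its mean from $n$ observations, with an error smaller than every power of $1/n$. We expand around a pilot estimate, in the spirit of Robins et al. (2008).

Let $r=\lceil\log^2n\rceil$ and $m=n+1-r$. From $Y_1,\dots,Y_m$, compute the histogram $\hat f$ on dyadic cubes of side $h$, where $h\to0$ and $mh^d\to\infty$. Let $m_y$ be the multiplicity of $y$ among these observations. With $\varphi$ the standard normal density on $\mathbb R^d$ and $\delta_y$ the unit mass at $y$, put

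$$\hat Q=\min(\hat f,\varphi)\,dy+\frac1m\sum_y(m_y-1)^+\delta_y.$$

Let $f$ be the density of the absolutely continuous part of $P$, and let $P_{\rm at}$ be its atomic part. The measure $Q_0=\min(f,\varphi)\,dy+P_{\rm at}$ satisfies $Q_0\le P$. By assumption, its total mass $2\kappa$ is positive. Thus $\|P-Q_0\|=1-2\kappa$, where $\|\cdot\|$ denotes the total variation norm.

The Lebesgue differentiation theorem for measures gives $\mathrm E\hat f(y)\to f(y)$ almost everywhere, and $\mathrm{Var}\,\hat f(y)\le\mathrm E\hat f(y)/(mh^d)$. Almost surely, only atoms are repeated. For each atom, $\mathrm E|(m_y-1)^+/m-P\{y\}|$ tends to zero and is at most $2P\{y\}$. Dominated convergence therefore yields $\mathrm E\|\hat Q-Q_0\|\to0$.

Changing one observation changes $\|P-\hat Q\|$ by at most $4/m$, and this norm never exceeds $3$. By the bounded differences inequality, there is a $c>0$ such that, for large $n$,

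$$\mathrm E\|P-\hat Q\|^r\le(1-\kappa)^r+3^re^{-cn}. \tag{A1}$$

This is smaller than every power of $1/n$.

Now define

$$\hat R=\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}(-1)^{|J|+1}\int S_n(Y_1,\dots,Y_m,z_1,\dots,z_r)\prod_{j\in J}\hat Q(dz_j),$$

where the at most $r-1$ variables $z_j$ with $j\notin J$ are set equal to $Y_{m+1},Y_{m+2},\dots$ in order. This statistic uses only $n$ observations. Given $Y_1,\dots,Y_m$, its mean is the integral of $S_n$ against $P^{\otimes r}-(P-\hat Q)^{\otimes r}$. Hence

$$|\mathrm E\hat R-\mathrm ES_n|\le\sup|S_n|\cdot\mathrm E\|P-\hat Q\|^r,$$

and (A1) completes the proof. ∎

## APPENDIX B. PROOFS OF THE LOWER BOUNDS

Throughout, $n\ge n_0$ for a large absolute constant $n_0$, and $0\le\lambda\le1/2$.

### B.1 The construction

Let $\mathbb F$ be a prime field with more than $n^3$ elements. A *secret* is an array $s=(s_{jl})_{1\le j,l\le n}$ with entries in $\{-1,0,1\}$. A *key* $\xi$ for $s$ is a family of polynomials $A_{jl},B_{jl}$ over $\mathbb F$ with

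$$\deg A_{jl}<j,\qquad\deg B_{jl}<l,\qquad A_{jl}(0)+B_{jl}(0)=s_{jl}.$$

A *share* of type 1 is $(x,(A_{jl}(x))_{j,l})$, with $x$ uniform on $\mathbb F\setminus\{0\}$. A share of type 0 uses the $B_{jl}$ instead. Code the finitely many possible shares injectively, with type 1 in $[2,3]$ and type 0 in $[-3,-2]$.

Under $P_{p,\xi}$, an observation comes from $Q$ with probability $\lambda$. Otherwise it is a share, of type 1 with probability $p$. Thus $P_{p,\xi}\in\mathcal P_\lambda$, and its focus parameter is $\mu_p=\lambda/2+(1-\lambda)p$.

Let $N=(N_1,N_0)$ count the two types among the first $n$ observations, and put $X=N_1-N_0$. Let $\mathcal E$ be the event that $N_1,N_0\ge1$ and that the points $x$ of these shares are distinct. On $\mathcal E$, interpolation recovers $s_N=s_{N_1N_0}$ from the data. Define

$$T=\bar g+n^{-1/2}s_N1_{\mathcal E},$$

with the last term set to zero for data that do not decode to $-1$, $0$ or $1$. This estimator does not depend on $p$ or $\xi$. The function $\varpi(N)=\Pr(\mathcal E\mid N)$ is also free of $p$ and $\xi$. It is at least $1-1/n$ when $N_1,N_0\ge1$, and zero otherwise.

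Since $\mathrm E(\bar g\mid N,\mathcal E)=1/2+X/(2n)$,

$$n\,\mathrm{MSE}(T)=\mu_p(1-\mu_p)+\mathrm E_p\{s_N^2\varpi(N)\}+2\Phi_p(s),$$

$$\Phi_p(s)=\sqrt n\,\mathrm E_p\Big\{\Big(\frac12+\frac X{2n}-\mu_p\Big)s_N\varpi(N)\Big\}.$$

Let $\hat R$ use $n+k$ observations, with type counts $N'$ and $X'=N_1'-N_0'$. Let $r(N',s)$ be $\mathrm E(\hat R\mid N')$ averaged uniformly over the keys for $s$. It does not depend on $p$.

Moreover, *$r(N',s)$ depends only on the entries $s_{jl}$ with $j\le N_1'$ and $l\le N_0'$*. To see this, condition on the types and the points $x$. If $j>N_1'$, add to $A_{jl}$ a multiple of $\prod_i(x-x_i)$, the product running over the type 1 points. This changes no observation, and the multiple can be chosen to give $s_{jl}$ any other value. The operation is a bijection between the two sets of keys. The case $l>N_0'$ is symmetric.

Put $S(N',s)=n\{r(N',s)-r(N',-s)\}/4$. If $\hat R$ has absolute bias at most $\varepsilon/n$ at $P_{p,\xi}$ for all $\xi$, then

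$$|\mathrm E_pS(N',s)-\Phi_p(s)|\le\varepsilon/2\quad\text{for all }s. \tag{B1}$$

If also $n\|\hat R\|_2\le V$, then Jensen's inequality gives

$$\mathrm E_pS(N',s)^2\le V^2/4\quad\text{for all }s. \tag{B2}$$

We will compare values $p$ and $p'=p+1/(4\sqrt n)$, both in $[1/4,3/4]$. Let $\pi_p$ be the law of $N$. The Kullback–Leibler divergence between $\pi_{p'}$ and $\pi_p$ is at most $n(p'-p)^2/\{p(1-p)\}\le1/3$. By Pinsker's inequality,

$$\sum_N\min\{\pi_p(N),\pi_{p'}(N)\}\ge1-6^{-1/2}>0.59. \tag{B3}$$

### B.2 No held-out observations

**Lemma 2.** *Let $k=0$. If $\hat R$ has absolute bias at most $\varepsilon/n$ at $P_{p,\xi}$ and $P_{p',\xi}$ for all keys $\xi$, then $\varepsilon\ge(1-\lambda)^{n+1}/8$.*

*Proof.* Use secrets that equal $\pm1$ on the diagonal $j+l=n$ and vanish elsewhere. When $N$ is one of these diagonal indices, $S(N,s)$ is an odd function of $s_N$ alone, say $G(N)s_N$. Otherwise $S(N,s)=0$.

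Let $m(N)=\min\{\pi_p(N),\pi_{p'}(N)\}$. Average (B1) over independent diagonal entries with means $m(N)/\pi_p(N)$. With sums taken over the diagonal, this gives

$$\Big|\sum m(N)G(N)-\sqrt n\sum m(N)\varpi(N)\Big(\frac{N_1}n-\mu_p\Big)\Big|\le\frac\varepsilon2.$$

The same argument at $p'$ gives this inequality with $\mu_{p'}$ in place of $\mu_p$. Subtracting,

$$\varepsilon\ge\frac{1-\lambda}4\sum m(N)\varpi(N).$$

On the diagonal, $\pi_p$ is $(1-\lambda)^n$ times its value for $\lambda=0$. By (B3) for $\lambda=0$, the last sum is at least $(1-\lambda)^n/2$ for $n\ge n_0$. ∎

This proves Theorem 5(iii).

### B.3 Proof of Theorem 4(ii)

Take $\lambda=0$, and let $\Xi_n$ be the finite set of all keys for sample size $n$. Consider the compact metrizable space

$$\Theta=[1/4,3/4]\times\prod_{n\ge n_0}\Xi_n.$$

Given $\vartheta=(p,(\xi_n))$, draw a type. Then draw, independently for every $n$, a share of that type under $\xi_n$. Concatenating fixed-length binary codes maps the sequence of shares to a point $z$ of the middle-thirds Cantor set. Let $Y=2+z$ for type 1 and $Y=-2-z$ for type 0. The law of $Y$ is atomless and carried by a Lebesgue null set. Let $T_n$ be the estimator of B.1 applied to the shares with index $n$.

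Let $\mathcal G_n$ be the Borel set of $\vartheta$ at which $\hat R_n$ is integrable and has absolute bias below $1/(8n)$. When the other keys are fixed, their shares are merely auxiliary randomization, given the types. By Lemma 2, therefore, $\mathcal G_n$ cannot contain all the finitely many points obtained from one $\vartheta$ by varying $\xi_n$ and choosing between $p$ and $p'$.

Suppose every $\vartheta$ belongs to $\mathcal G_n$ for all large $n$. By the Baire category theorem, some $\mathcal G=\bigcap_{n\ge m}\mathcal G_n$ is nonmeager. Being Borel, it is comeager in a nonempty basic open set $\mathcal U$. This set restricts $p$ to an open interval and fixes finitely many keys.

Choose $n\ge m$ so large that $\xi_n$ is unrestricted in $\mathcal U$ and the interval is longer than $1/(4\sqrt n)$. Let $\mathcal U'$ be the nonempty open subset of $\mathcal U$ on which $p'$ also lies in the interval and $\xi_n$ has one given value. Each of the finitely many changes described above maps $\mathcal U'$ homeomorphically onto an open subset of $\mathcal U$. The preimages of $\mathcal G$ are thus all comeager in $\mathcal U'$, and so they have a common point. This contradicts Lemma 2. ∎

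### B.4 Proof of Theorem 5(i)

If $k+\sqrt{n\lambda}<1$, then $k=0$ and $\lambda<1/n$, so $V_n=\infty$ by Lemma 2. Otherwise put $W=\lceil k+\sqrt{n\lambda}\rceil$, and let $\hat R$ satisfy (B1) and (B2). We choose a random secret with a slow drift. The drift affects the MSE, but is hard to detect from the entries that the data reveal.

*The random secret.* Let $p_\pm=1/2\pm1/(8\sqrt n)$ and $\gamma=\log(p_+/p_-)\le n^{-1/2}$. The likelihood ratios of $p_+$ to $p_-$ for $N$ and $N'$ are $e^{\gamma X}$ and $e^{\gamma X'}$. Put $f_\pm(x)=\frac12\min(1,e^{\mp\gamma x})$. For every function $F$,

$$\mathrm E_+\{F(N)f_+(X)\}=\mathrm E_-\{F(N)f_-(X)\}, \tag{B4}$$

and the same holds for $(N',X')$. Both $f_\pm$ and $\alpha_\pm=\arcsin f_\pm$ are Lipschitz with constant $n^{-1/2}$.

Fix one of the two signs. Draw $\theta$ uniformly from $[0,2\pi)$. Given $\theta$, draw independent $\zeta_u\in\{-1,1\}$, $u\in\mathbb Z$, with means $\frac12\cos\{\theta-\alpha_\pm(uW)\}$. With $n_*=n(1-\lambda)-4\sqrt{n\lambda}$, set

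$$s_{jl}=\zeta_{\lfloor(j-l)/W\rfloor}\,1\{j+l\ge n_*\}.$$

*The target.* We have $\mathrm E(\zeta_u\sin\theta)=f_\pm(uW)/4$. Let $\mathcal A=\{N_1+N_0\ge n_*\}$, which has probability at least $15/16$ by Chebyshev's inequality. The Lipschitz property gives

$$\mathrm E\{\Phi_{p_\pm}(s)\sin\theta\}=\frac{\sqrt n}4\mathrm E_\pm\Big\{\Big(\frac12+\frac X{2n}-\mu_{p_\pm}\Big)f_\pm(X)\varpi(N)1_{\mathcal A}\Big\}+O\Big(\frac W{\sqrt n}\Big).$$

By (B4) and (B3), the two main terms differ in absolute value by

$$\frac{1-\lambda}{32}\sum_{N\in\mathcal A}\min\{\pi_{p_+}(N),\pi_{p_-}(N)\}\varpi(N)\ge\frac1{128}. \tag{B5}$$

*The estimator.* Put $H=(N_1'+N_0'-n_*)^+$. Given $N'$, the variable $S$ depends only on those $\zeta_u$ with $|uW-X'|\le H+W$. There are at most $2H/W+3$ of them.

Introduce a comparison model, with expectation $\mathrm E^\circ$. In it, $(\theta,N')$ has the same law as before, but given $(\theta,N')$ the $\zeta_u$ are i.i.d. with mean $\frac12\cos\{\theta-\alpha_\pm(X')\}$. For two laws on $\{-1,1\}$ with means $a,a'\in[-1/2,1/2]$, the squared Hellinger distance $\sum(\sqrt{p_1}-\sqrt{p_2})^2$ is at most $(a-a')^2/2$. By subadditivity, the squared distance between the two laws of $\theta$, $N'$ and the relevant $\zeta_u$ is at most

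$$\frac{\mathrm E(H+W)^3}{Wn}=O\Big(\frac{W^2}n\Big).$$

For the last step, let $N_Q\sim\mathrm{Bin}(n,\lambda)$ count the draws from $Q$ among the first $n$ observations. Then $H\le4W+|N_Q-n\lambda|$ and $\mathrm E(N_Q-n\lambda)^4\le n\lambda+3(n\lambda)^2\le4W^4$.

In the comparison model, $\theta'=\theta-\alpha_\pm(X')$ is uniform modulo $2\pi$ and independent of $N'$. Hence $s$ is independent of $N'$ in both models, and (B2) bounds the second moment of $S$ in both. Writing the difference of the two densities as $(\sqrt{p_1}-\sqrt{p_2})(\sqrt{p_1}+\sqrt{p_2})$ and using the Cauchy–Schwarz inequality, we get

$$|\mathrm E(S\sin\theta)-\mathrm E^\circ(S\sin\theta)|=O(VW/\sqrt n). \tag{B6}$$

Finally, $\mathrm E^\circ(S\mid N',\theta')=G(N',\cos\theta')$, where $G$ is the same function for both signs. Write

$$\sin\theta=\sin\theta'\cos\alpha_\pm(X')+\cos\theta'\,f_\pm(X').$$

The first term contributes zero, by the symmetry $\theta'\mapsto-\theta'$. Therefore

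$$\mathrm E^\circ(S\sin\theta)=\mathrm E_\pm\{G_1(N')f_\pm(X')\},\qquad G_1(N')=\frac1{2\pi}\int_0^{2\pi}G(N',\cos t)\cos t\,dt.$$

By (B4), this has the same value for both signs.

*Conclusion.* Combining this equality with (B1), (B5) and (B6) yields

$$\frac1{128}\le\varepsilon+\frac{C(1+V)W}{\sqrt n}$$

for an absolute constant $C$. Since $\varepsilon\le1/256$, we obtain $1+V\ge c\sqrt n/W$. Taking $s=0$ and $p=1/2$ also shows $V\ge1/4-\varepsilon$. As $W\le2(k+\sqrt{n\lambda})$, these two inequalities prove the theorem. ∎
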